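# Pure Nash Equilibria with Satisficing Goals Are Decidable Exactly for Pisot Discount Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a *satisficing* goal only wants its discounted reward to meet a threshold. When the discount factor $\gamma>1$ is an integer, pure Nash equilibria for such goals can be found with automata. We determine for which discount factors any algorithm exists. For a fixed real $\gamma$, the existence of a pure Nash equilibrium in a deterministic concurrent satisficing game is decidable if and only if $\gamma$ is a Pisot number. In particular, it is undecidable for every non-integer rational $\gamma$, already with seventeen agents who each want a positive reward. We then turn to pure $\epsilon$-equilibria and show that they are exactly the equilibria of games with suitably placed multiple thresholds. Deciding their existence is in PSPACE for integer $\gamma$ and EXPSPACE-hard for every other rational $\gamma$, when the number of agents is unbounded, numbers are written in binary, and each state has its own action table.

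## 1 Introduction

The discounted sum is a standard way to evaluate an infinite execution: a reward received at time $t$ is divided by $\gamma^t$. Rajasekaran, Bansal and Vardi [2023], henceforth RBV, studied multi-agent systems in which each agent compares this sum with one or several thresholds. They translated these *satisficing* goals into comparator automata and obtained a PSPACE algorithm for pure Nash equilibria.

Their method needs $\gamma$ to be an integer, so that each time step at least halves the value of the future. More patient agents, with $\gamma=3/2$ or $\gamma=1.01$, are left out. Comparator automata do not exist for such factors [Bansal *et al.*, 2022], but this rules out only one kind of algorithm.

The evidence against other algorithms has come from the *target discounted-sum problem*, which asks whether some reward sequence has a given discounted sum [Boker *et al.*, 2015]. That problem is an obstacle both for graphs with several discounted objectives [Chatterjee *et al.*, 2013] and for verifying equilibria of discounted-sum games [Brice *et al.*, 2023]. Its own decidability, however, is still open [Bertrand *et al.*, 2026]. Undecidability is known for comparing automata that use several discount factors [Boker and Hefetz, 2023]. Our games have one discount factor, perfect observation, and no randomness.

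Our main result classifies all discount factors (Theorem 6). Existence of a pure Nash equilibrium in a satisficing game is decidable if $\gamma$ is a Pisot number and undecidable otherwise. The only rational Pisot numbers are integers, so RBV already cover every rational factor that can be covered. Undecidability holds with seventeen agents, bounded rewards and all thresholds zero. If the set of satisfied agents is prescribed, nine agents in a turn-based game suffice. The proof uses no unproved hypothesis and places no restriction on the memory of strategies.

The reason is that a non-Pisot discounted sum can serve as a memory. One block of rewards can force the content of the next block, and any content can be forced in this way. By chaining such blocks we make a play contain two copies of a word at an arbitrary distance from each other. A finite automaton can then check that the word is a computation of a Turing machine.

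RBV also showed that equilibria for finely spaced thresholds are $\epsilon$-equilibria. They asked for the converse, in the hope of an efficient algorithm for $\epsilon$-equilibria. We prove the converse, with thresholds that depend on the equilibrium (Theorem 10), and give a PSPACE algorithm for integer $\gamma$. For every other rational $\gamma$ the problem is EXPSPACE-hard, with unboundedly many agents and the encoding of Section 2 (Theorem 11).

The last bound comes from a result about graphs. For every non-Pisot $\gamma$, it is EXPSPACE-hard to decide whether some path makes each of several discounted sums positive, where the number of sums is part of the input (Theorem 9). We know of no earlier lower bound beyond polynomial space for this problem.

## 2 Preliminaries

**Discounted-sum games.** We use the model of RBV. A game has a finite set of states, an initial state, and a finite set $\Omega$ of agents. In state $v$ the agents choose actions simultaneously. The resulting *decision* $d$ determines the next state $\tau(v,d)$ and an integer reward $\mathcal W(v,d)[i]$ for each Agent $i$. On a play $\rho=(v_0,d_0),(v_1,d_1),\dots$, the *cumulative reward* of Agent $i$ is
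$$R_i(\rho)=\sum_{t\ge0}\mathcal W(v_t,d_t)[i]\,\gamma^{-t}.$$
A game is *turn-based* if at most one agent has a choice in each state. A *sink* is an absorbing state with zero rewards.

The factor $\gamma>1$ is fixed and is not part of the input. Numbers are written in binary. Each state lists the agents that have a choice there and tabulates $\tau$ and $\mathcal W$ over their actions. This is more compact than a table over the actions of all agents. Among our lower bounds, only that of Theorem 11 depends on the encoding.

**Goals and equilibria.** Strategies are pure and may depend on all earlier states and decisions. A profile $\pi$ determines one play $\rho_\pi$, its *primary trace*.

A *satisficing goal* $\langle\mathsf R,\theta\rangle$ consists of a relation $\mathsf R\in\{<,\le,>,\ge,=,\ne\}$ and a rational threshold. Agent $i$ *wins* $\rho$ if $R_i(\rho)\mathrel{\mathsf R}\theta$, and prefers winning to losing. An agent with a *multi-satisficing goal* has an order relation and finitely many thresholds, and prefers to meet more of them. An agent with an *optimization goal* prefers a larger $R_i$.

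A profile is a *Nash equilibrium* if no agent can obtain a strictly preferred play by changing only its own strategy. With satisficing goals, it is a *$W$-NE* if in addition $W$ is the set of winners on its primary trace. RBV split this into two requirements:

1. The *Primary-Trace Condition*: exactly the agents in $W$ win.
2. The *$j$-Deviant-Trace Condition*: no agent $j\notin W$ can win by deviating.

A profile is an *$\epsilon$-equilibrium* if no unilateral deviation raises the deviator's cumulative reward by $\epsilon$ or more.

**Pisot numbers.** A *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates all have modulus less than $1$.

If $\gamma^\ell$ and $\gamma^{\ell+1}$ are both Pisot, then so is $\gamma$. Indeed, $\gamma$ is then an algebraic integer. Any conjugate $\gamma'$ with $|\gamma'|\ge1$ satisfies $\gamma'^{\ell}=\gamma^\ell$ and $\gamma'^{\ell+1}=\gamma^{\ell+1}$, so $\gamma'=\gamma$. Hence a non-Pisot number has arbitrarily large non-Pisot powers.

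**Tableaux.** Fix a deterministic one-tape universal Turing machine $U$ that allows padded inputs. It is undecidable whether $U$ accepts an input $x$. It is EXPSPACE-hard to decide whether $U$ accepts $x$ within $2^{|x|}-1$ cells.

A *tableau of width $N$ for $x$* is an accepting computation of $U$ on $x$ within $N-1$ cells, written as a word over a fixed alphabet $\Delta$. Each configuration is a block of $N$ letters that begins with a separator.

For $z\in\Delta^+$ and $N\ge0$, let $\langle z,N\rangle$ be the two-row word with $z\,\square^N$ above $\square^N z$. In polynomial time one can build a finite automaton $M_x$ that accepts $\langle z,N\rangle$ if and only if $z$ is a tableau of width $N$ for $x$. It checks that:

1. the initial configuration lies above the leading blanks;
2. every block of the lower row except the last has its successor above it;
3. the last block is accepting and has blanks above it.

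## 3 Capsules

In this section and in the reductions that follow, $\gamma$ is not Pisot. Let $K=\{0,\dots,6\}$, and let $\Gamma$ be the disjoint union of $K$, $\Delta$ and $\{\#,*\}$. Fix $\ell\ge10$ such that $\beta=\gamma^\ell$ is not Pisot and $\beta\ge7|\Gamma|$. Put $m=\lceil\beta\rceil$, and call the elements of $\Sigma=\{-m,\dots,m\}$ *digits*. Our reductions in Sections 4 and 5 depend on $\gamma$ only through the integers $\ell$ and $m$.

The *value* of a word of integers $w=w_1\cdots w_n$ is $h(w)=\sum_j w_j\beta^{n-j}$. Thus
$$h(uw)=\beta^{|w|}h(u)+h(w).\tag{1}$$

Feng [2016, Theorem 1.2], completing work of Erdős and Komornik [1998] and others, proved the following. For real $b>1$ and integer $m\ge1$, the values at $b$ of the polynomials with coefficients in $\{0,\pm1,\dots,\pm m\}$ are dense in $\mathbb R$ if and only if $b<m+1$ and $b$ is not Pisot. We need one direction.

**Theorem 1 (Density).** *The set $h(\Sigma^*)$ is dense in $\mathbb R$.*

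*Proof.* This is Feng's theorem. For rational $\beta=p/q$ in lowest terms, where $q>1$, we recall an elementary argument. Its second half goes back to Drobot [1973].

Let $\xi_0=1$ and $\xi_{n+1}=\beta\xi_n-\lfloor\beta\xi_n\rfloor$. The number $\xi_n\in[0,1]$ has denominator exactly $q^n$, so these numbers are distinct and have arbitrarily small differences. Each $\xi_n$ is the value of a word consisting of $1$ followed by $n$ digits in $\{-(m-1),\dots,0\}$. Subtracting two such words letter by letter, aligned on the right, gives a word over $\Sigma$. So $h(\Sigma^*)$ contains arbitrarily small positive numbers.

Let $y>0$, and suppose $e=y-h(u)>0$, as holds for the empty word $u$. Choose $w\in\Sigma^*$ with $0<\beta^{|u|}h(w)\le e$, and the largest $j$ with $\beta^{j+|u|}h(w)\le e$. Then $0\le y-h(w0^ju)<(1-1/\beta)e$. Repeating this step approximates $y$. Negative $y$ follow by symmetry. ∎

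Call $w\in\Sigma^+$ *tight* if $|h(w)|<1$. Call it *tame* if $|h(y)|\le3$ for every prefix $y$ of $w$. Our games will permit tight words and forbid words that are not tame.

**Theorem 2 (Prefix Bound).** *Let $r$ be a word of integers, each at most $m+1$. If $h(r)\ge-2$, then $h(y)\ge-2$ for every prefix $y$ of $r$. In particular, tight words are tame.*

*Proof.* If $h(ya)\ge-2$, then $h(y)=(h(ya)-a)/\beta\ge-(m+3)/\beta\ge-2$. The first claim follows by backward induction. For the second, apply it to $w$ and to its negation. ∎

Fix a bijection $\mathrm{code}:\Gamma\to\{7,14,\dots,7|\Gamma|\}\subseteq\Sigma$. A *capsule* with *key* $\kappa\in K^+$ and *message* $z\in\Gamma^+$ is a word
$$u\cdot\mathrm{code}(z)\cdot0,$$
where $u\in\Sigma^{|\kappa|}$ is congruent to $\kappa$ modulo $7$, letter by letter. We say that the key occupies the positions of $u$ and the message those of $\mathrm{code}(z)$.

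Intuitively, the digits of $u$ store the message in the real number $h(u)$. Each later step multiplies that number by $\beta$, and the word can stay tame only by spelling the message out.

**Theorem 3 (Capsules).** **(1)** *Every $z\in\Gamma^+$ is the message of a tight capsule.* **(2)** *Two tame capsules with the same key have the same message.*

*Proof.* **(1)** Let $w=\mathrm{code}(z)\,0$. By Theorem 1 and (1), some $u\in\Sigma^*$ has $|h(uw)|<1$. A leading zero makes $u$ nonempty without changing this value. Take $\kappa=u\bmod7$.

**(2)** The two capsules are congruent modulo $7$ at all common positions. Suppose they differ at a common position, and take the first one. The values of the two prefixes ending there differ by a nonzero multiple of $7$. This is impossible, since both lie in $[-3,3]$.

So one capsule is a prefix of the other. The keys have equal length, and after the key the digit $0$ occurs only at the end. Hence the capsules are equal. ∎

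Since $K\subseteq\Gamma$, the message of one capsule can be the key of another. To arrange many capsules in time we use the following notion.

A *layout* is a finite sequence of columns crossed by a number of *tracks*. Each track carries pairwise disjoint intervals of columns, called *segments*, and each segment spells a word in $\Sigma^+$. For each track, a column records the digit there, if any, and whether a segment begins or ends there. A layout is *tight* or *tame* if all its segments are.

A *layout automaton* is a nondeterministic finite automaton, with one initial state, that reads columns and accepts only layouts. When it treats a segment as a capsule, it guesses where the key ends. It does not test tightness or tameness. That task is left to the agents.

## 4 Undecidability of Nash Equilibria

We first simulate $U$ with four tracks, then let eight agents check the segments, and finally derive the classification.

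### 4.1 A Delay of Arbitrary Length

Given $x$, we construct a four-track layout automaton $\mathcal A_x$. It requires tracks 1 and 2 to carry capsules $C_0,\dots,C_n$ in alternation, and tracks 3 and 4 to carry capsules $C'_0,\dots,C'_{n'}$ in alternation. It also imposes four conditions.

1. $C_0$ and $C'_0$ begin in the first column and have the same key.
2. The messages of $C_n$ and $C'_{n'}$ lie in $\Delta^+$. All other messages lie in $K^+$.
3. The key of $C_{i+1}$ is the message of $C_i$, moved **one** column to the right. The key of $C'_{i+1}$ is the message of $C'_i$, moved **two** columns to the right.
4. $M_x$ accepts the two-row word formed by the messages of $C_n$ and $C'_{n'}$. This word runs from the first column occupied by either message to the last, with $\square$ wherever a message is absent.

Conditions 1–3 compare only columns at distance at most two. So $\mathcal A_x$ needs to remember only two columns, the current phase of each track, and a state of $M_x$.

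Intuitively, the first key determines a whole sequence of messages. Both pairs of tracks unpack this sequence, and the second pair falls one column further behind with each capsule.

**Theorem 4 ($\mathcal A_x$ Correctness).** *If $U$ accepts $x$, then $\mathcal A_x$ accepts a tight layout. If $\mathcal A_x$ accepts a tame layout, then $U$ accepts $x$.*

*Proof.* Let $z$ be a tableau of width $N$ for $x$. By Theorem 3(1), choose a tight capsule $C_N$ with message $z$. For $i=N-1,\dots,0$, choose a tight capsule $C_i$ whose message is the key of $C_{i+1}$. Let $C'_i$ be the same word as $C_i$, and place the capsules as conditions 1 and 3 prescribe.

In both chains, capsule $i$ ends no later than the key of capsule $i+1$, and capsule $i+2$ begins after that key. So the segments on each track are disjoint. The last two messages form $\langle z,N\rangle$, and the layout is accepted.

Conversely, take an accepting run on a tame layout. We show by induction that $C_i$ and $C'_i$ have the same key, and that $C'_i$ begins $i$ columns after $C_i$. For $i=0$ this is condition 1.

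If the claim holds for $i$, then Theorem 3(2) shows that the two messages are equal. They also lie $i$ columns apart. By condition 2, either both chains end here or both continue. If they continue, condition 3 gives the claim for $i+1$.

Thus $n=n'$, and the last messages form $\langle z,n\rangle$ for some $z\in\Delta^+$. By condition 4, $z$ is a tableau for $x$. ∎

### 4.2 Using the $j$-Deviant-Trace Condition

A track may carry any number of segments, while an agent has only one threshold. An agent who loses, however, compares that threshold with every deviation open to it. We use one deviation per segment.

The turn-based game $G_x$ has nine agents, all with goal $\langle>,0\rangle$. Agent $0$ is the *builder*. The others are *inspectors* $(c,+)$ and $(c,-)$, two for each track $c$.

Play proceeds in *rounds* of $\ell$ steps. In the first step of a round, the builder chooses a *move* or gives up. In the next eight steps, the inspectors that are entitled to do so decide in turn whether to *quit*. Giving up and quitting lead to a sink. Otherwise the rewards of the move are paid in the last step of the round. All other rewards are zero.

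There are two kinds of moves.

1. An *adjustment* pays each inspector a digit of the builder's choice, and nobody may quit. Adjustments are available only before the first transition.
2. A *transition* of $\mathcal A_x$ extends the run chosen so far. If its column has digit $a$ on track $c$, then inspector $(c,\pm)$ receives $\pm a$, plus $1$ if the segment ends there. If the track has no digit there, the inspector receives $0$. It may quit exactly when a segment begins on track $c$ in this column.

When choosing a transition into an accepting state, the builder may declare it *final*. After a final move is paid, play enters the sink. The builder's reward for a move is the sum of the inspectors' rewards, plus $1$ if the move is final.

If an agent's rewards in the first $t$ rounds form the word $r$, their discounted sum is $\gamma\beta^{-t}h(r)$. In particular, it has the sign of $h(r)$.

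**Theorem 5 ($G_x$ Correctness).** *If $\mathcal A_x$ accepts a tight layout, then $G_x$ has a $\{0\}$-NE in which every inspector's cumulative reward is negative. If $G_x$ has a $\{0\}$-NE, then $\mathcal A_x$ accepts a tame layout.*

*Proof.* Take an accepting run on a tight layout, and let $s_j$ be the word of rewards that it pays to inspector $j$. By Theorem 1 and (1), there are words $u_j\in\Sigma^*$ with
$$-\tfrac18<h(u_js_j)<0.$$
Pad them with leading zeros to a common length. The builder plays the adjustments that spell the $u_j$, then follows the run and declares its last transition final. No inspector ever quits.

Every inspector receives a negative cumulative reward. The builder wins, because $1+\sum_jh(u_js_j)>0$.

A segment $w$ on track $c$ contributes a positive multiple of $1\pm h(w)$ to inspector $(c,\pm)$. This is positive because $w$ is tight. An inspector that quits at the start of a segment gives up the contributions of that segment and all later ones on its track, so it still loses. The profile is therefore a $\{0\}$-NE.

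Conversely, consider the primary trace of a $\{0\}$-NE. Each inspector's cumulative reward is at most $0$, and the builder's is positive. Hence a final move was paid, and the builder's transitions form an accepting run on some layout.

Let $r_j$ be the word of rewards of inspector $j$ up to and including the final round. We have $h(r_j)\le0$ for all $j$, and $1+\sum_jh(r_j)>0$. Therefore $h(r_j)>-1$ for all $j$.

Let $w$ be a segment on track $c$, and let $j=(c,\pm)$. Write $r_j=r'r''$, where $r''$ begins at the first column of $w$. Inspector $j$ could have quit at that column and kept only the rewards $r'$. This deviation does not win, so $h(r')\le0$. By (1),
$$h(r'')=h(r_j)-\beta^{|r''|}h(r')>-1.$$
By Theorem 2, every prefix of $r''$ has value at least $-2$.

For a prefix $y$ of $w$, the prefix of $r''$ of the same length has value $\pm h(y)$ or $\pm h(y)+1$. So $\pm h(y)\ge-3$. This holds for both signs, and thus $w$ is tame. ∎

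The same proof works when all nine goals are $\langle\ge,0\rangle$. In the second half one then gets $h(r_j)\ge-1$ and $h(r')<0$, which suffices.

### 4.3 Characterization of Decidability

To remove the prescribed winning set, we make every agent that is meant to win insist on winning. We use matching pennies, a standard device for this purpose [Ummels and Wojtczak, 2011; Bouyer *et al.*, 2015].

In a *coin state for $i$ against $j$*, Agent $i$ chooses *continue*, *heads* or *tails*, while Agent $j$ simultaneously chooses *heads* or *tails*. On *continue*, play moves on with no rewards. Otherwise play enters the sink and a single *prize* is paid. It goes to $i$ if the coins match, and to $j$ if they do not.

We obtain $G'_x$ from $G_x$ in two steps. First, each inspector gets an *opponent*, who has no choices in $G_x$ and whose rewards there are the negatives of the inspector's. Second, play starts with nine coin states, one for the builder and one for each opponent. All are against the same inspector and have prize $1$. The seventeen agents all have goal $\langle>,0\rangle$.

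**Theorem 6 (Characterization).** *Fix a real discount factor $\gamma>1$.*

**(1)** *If $\gamma$ is Pisot, then existence of a pure Nash equilibrium is decidable for satisficing and multi-satisficing games. So is existence of a $W$-NE in satisficing games.*

**(2)** *If $\gamma$ is not Pisot, then existence of a pure Nash equilibrium is undecidable for concurrent satisficing games with seventeen agents. Existence of a $W$-NE is undecidable for turn-based satisficing games with nine agents. Both statements hold with all goals $\langle>,0\rangle$ and rewards bounded by a constant that depends only on $\gamma$.*

*Proof.* **(2)** By Theorems 4 and 5, $G_x$ has a $\{0\}$-NE if and only if $U$ accepts $x$. It remains to treat $G'_x$.

If $U$ accepts $x$, let play continue through all coin states and then follow the equilibrium of Theorem 5. The builder and the opponents win. The inspector's coin has no effect, and no inspector can win by deviating later. So this is a Nash equilibrium.

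Conversely, take a Nash equilibrium of $G'_x$. Its primary trace cannot enter the sink from a coin state, because the participant who missed the prize would change its coin. Strategies are pure, so the builder and each opponent could win by matching the inspector's coin. They therefore all win on the primary trace. Since the opponents win, the inspectors lose. The profile induced on $G_x$ after the coin states is thus a $\{0\}$-NE, and $U$ accepts $x$.

**(1)** The characterizations in [RBV, Theorems 3 and 5] use integrality only to obtain a safety or co-safety automaton for each threshold. We construct these automata from *gaps* [Boker and Henzinger, 2014; Bansal *et al.*, 2021]. Their finiteness for Pisot numbers is a classical argument [Garsia, 1962; see also Boker, 2024].

Let the rewards $w_t$ be bounded in absolute value by $\mu$, and put $B=\mu\gamma/(\gamma-1)$. For a threshold $\theta$, define
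$$g_0=\theta,\qquad g_{t+1}=\gamma(g_t-w_t).\tag{2}$$
Then $g_t=\gamma^t\big(\theta-\sum_{s<t}w_s\gamma^{-s}\big)$. Hence the discounted sum exceeds $\theta$ exactly when some $g_t<-B$, and it is below $\theta$ exactly when some $g_t>B$.

If $b$ is the denominator of $\theta$, then $bg_t\in\mathbb Z[\gamma]$. The embedding that sends $\gamma$ to another conjugate $\gamma'$ sends $g_t$ to a number of modulus at most $|\theta|+\mu/(1-|\gamma'|)$. A number field has only finitely many algebraic integers whose conjugates all obey a given bound. So only finitely many gaps lie in $[-B,B]$, and they can be enumerated with exact arithmetic.

These gaps, with two absorbing states for leaving the interval on either side, give the required automaton for each relation. ∎

The construction also applies to agents who maximize.

**Theorem 7 (Optimization Goals).** *Let $\gamma$ be non-Pisot. For turn-based games with ten agents and optimization goals, it is undecidable whether some pure Nash equilibrium gives a designated agent a strictly positive cumulative reward.*

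*Proof.* In $G_x$, remove the adjustments and set the builder's rewards to zero. Add a designated agent, without choices, who receives $1$ for a final move and nothing else.

An accepting run on a tight layout gives an equilibrium of the required kind. The builder is indifferent, and a quitting inspector gives up positive contributions.

Conversely, such an equilibrium contains a final move. Quitting is not profitable, so $h(r'')\ge0$ in the notation of the proof of Theorem 5. As there, the layout is tame. Theorem 4 completes the proof. ∎

## 5 The Primary-Trace Condition Alone

If every agent is to win, deviations are irrelevant and we are looking for a path in a weighted graph. Each pair of inspectors can then check only one segment. With one track per capsule, the construction of Section 4.1 would give a delay only linear in the number of agents. We now show how four capsules can *double* a delay.

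A *signal* is a nonempty word together with the interval of columns that it occupies. We write $s+N$ for the signal $s$ moved $N$ columns to the right. In this section every message has the form $*^jz$, where $z$ is nonempty and contains no $*$. The signal formed by $z$ is the capsule's *payload*, written $\mathrm{pl}(\cdot)$.

Let $n=|x|\ge1$. The layout automaton $\mathcal B_x$ has $4n$ tracks with exactly one capsule each. The capsules $C_i,E_i,C'_i,E'_i$ form *level* $i$, for $0\le i<n$. The automaton guesses signals $s_i$ and $s'_i$ for $0\le i\le n$, and checks the following.

1. $s'_0=s_0+1$.
2. For $i<n$, the signal $s_i$ consists of the key of $C_i$, one letter $\#$, and the key of $E_i$, with both keys in the columns that they occupy in their capsules. The signal $s'_i$ is formed in the same way from $C'_i$ and $E'_i$.
3. $\mathrm{pl}(C'_i)=\mathrm{pl}(E_i)$.
4. $s_{i+1}=\mathrm{pl}(C_i)$ and $s'_{i+1}=\mathrm{pl}(E'_i)$.
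5. All capsules of level $i$ end before any capsule of level $i+2$ or higher begins.
6. The signals $s_n$ and $s'_n$ are over $\Delta$, and $M_x$ accepts the two-row word that they form.

Conditions 1–4 compare letters in equal or adjacent columns. By condition 5, it suffices to remember the least unfinished level, a bounded amount of information about that level and the next, and a state of $M_x$. At most eight tracks have a digit in any column. So $\mathcal B_x$ has polynomially many states and transitions, and can be built in polynomial time.

**Theorem 8 ($\mathcal B_x$ Correctness).** *$\mathcal B_x$ accepts a tight layout if and only if $x$ has a tableau of width $2^n$.*

*Proof.* ($\rightarrow$) A tight layout is tame. We show by induction that $s'_i=s_i+2^i$. The base case is condition 1.

Assume the claim for $i$, and put $N=2^i$. By condition 2, the keys of $C'_i$ and $E'_i$ are those of $C_i$ and $E_i$, moved by $N$. By Theorem 3(2), the same holds for their messages. Conditions 3 and 4 now give
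$$s'_{i+1}=\mathrm{pl}(E_i)+N=\mathrm{pl}(C'_i)+N=\mathrm{pl}(C_i)+2N=s_{i+1}+2N.$$
By condition 6, the word of $s_n$ is therefore a tableau of width $2^n$.

($\leftarrow$) We choose the words of the signals backwards, starting with the tableau for $s_n$. Suppose $s_{i+1}$ is to spell $z$, and put $N=2^i$.

Choose a tight capsule $E_i$ with message $*^{2N+1}z$, and let $\eta$ be its key. Then choose a tight capsule $C_i$ with message $*^{|\eta|+N+2}z$, and let $\kappa$ be its key. The signal $s_i$ is to spell $\kappa\#\eta$.

Now place the signals forwards, starting with $s_0$ in the first column. Once $s_i$ is placed, condition 2 places $C_i$ and $E_i$. Let $C'_i$ and $E'_i$ be their copies moved by $N$.

Suppose $s_i$ ends in column $e$. The message of $C_i$ begins in column $e-|\eta|$, so its payload begins in column $e+N+2$. The payload of $E_i$ begins in column $e+2N+2$. This gives condition 3, and condition 4 defines $s_{i+1}$ and $s'_{i+1}=s_{i+1}+2N$.

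For $i\ge1$, the last capsule of level $i-1$ to end is $E'_{i-1}$. It ends one column after $s'_i$, in column $e+N+1$. Higher levels than $i$ begin no earlier than column $e+N+2$, so condition 5 holds. Condition 6 holds by the choice of $s_n$. ∎

**Theorem 9.** *Let $\gamma$ be non-Pisot, and let the number of agents be part of the input. It is EXPSPACE-hard to decide whether some play gives every agent a positive cumulative reward. This holds even if only one agent has choices and rewards are bounded by a constant that depends only on $\gamma$.*

*Proof.* Build a game $H_x$ from $\mathcal B_x$ as in Section 4.2, with two inspectors per track, but without adjustments or quitting. The builder receives $1$ for a final move and nothing else.

The builder's cumulative reward is positive exactly when it completes an accepting run with a final move. In that case each track carries one segment $w$, and its two inspectors receive positive multiples of $1+h(w)$ and $1-h(w)$. Both are positive exactly when $w$ is tight. Now apply Theorem 8. ∎

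## 6 Consequences for $\epsilon$-Equilibria

Call a multi-satisficing goal an *$\epsilon$-grid* if:

1. its relation is $\ge$;
2. consecutive thresholds differ by at most $\epsilon$;
3. its extreme thresholds enclose all possible cumulative rewards.

By [RBV, Theorem 7], a Nash equilibrium for $\epsilon$-grids is an $\epsilon$-equilibrium. The converse holds once the grids may be shifted.

**Theorem 10 (Converse Correspondence).** *Let $\gamma>1$ be real and $\epsilon>0$ rational. Every pure $\epsilon$-equilibrium is a Nash equilibrium for some choice of $\epsilon$-grids with rational thresholds.*

*Proof.* Let $\pi$ be an $\epsilon$-equilibrium. The plays consistent with the strategies of all agents other than $i$ form a compact set, on which $R_i$ is continuous. So Agent $i$ has a best response, say of value $b_i$, and $b_i<R_i(\rho_\pi)+\epsilon$.

Choose a rational $\theta_i$ with $b_i-\epsilon<\theta_i\le R_i(\rho_\pi)$. Give Agent $i$ a sufficiently long finite stretch of the thresholds $\theta_i+\epsilon\mathbb Z$. It meets $\theta_i$ on $\rho_\pi$, and no deviation reaches $\theta_i+\epsilon$. ∎

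The grids depend on the equilibrium, so Theorem 10 is not yet an algorithm. For integer $\gamma$, the relevant thresholds can be guessed and checked in polynomial space. For other rational $\gamma$, no method works in polynomial space.

**Theorem 11.** *Fix a rational $\gamma>1$. Consider the problem of deciding whether a game has a pure $\epsilon$-equilibrium, where the game has any number of agents and is encoded as in Section 2, and the rational $\epsilon>0$ is given in binary.*

**(1)** *If $\gamma$ is an integer, the problem is in PSPACE.*

**(2)** *Otherwise it is EXPSPACE-hard, and hence not in PSPACE.*

*Proof.* **(1)** Consider the zero-sum game in which, at each step, the other agents choose their actions and Agent $i$ then replies so as to maximize $R_i$. Let $P_i(v)$ be its value from state $v$. This is a turn-based discounted game. Both sides have optimal positional strategies, and the values are rationals of polynomial size that can be computed in polynomial space [Zwick and Paterson, 1996].

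Let $\rho$ be a play, and let $d'$ differ from $d_t$ exactly in the action of Agent $i$. Put
$$\delta_i(t,d')=\sum_{s<t}\mathcal W(v_s,d_s)[i]\,\gamma^{-s}+\mathcal W(v_t,d')[i]\,\gamma^{-t}+P_i(\tau(v_t,d'))\,\gamma^{-t-1}.$$
Then $\rho$ is the primary trace of an $\epsilon$-equilibrium if and only if
$$R_i(\rho)>\delta_i(t,d')-\epsilon\quad\text{for all such } i,t,d'.\tag{3}$$
Indeed, against any pure profile with primary trace $\rho$, Agent $i$ can secure $\delta_i(t,d')$. Conversely, the others can answer a first deviation with their optimal strategy and hold the deviator to this amount.

Let $B$ be as in the proof of Theorem 6(1). We have $|\delta_i(t,d')-R_i(\rho)|\le2B\gamma^{-t}$. So (3) holds automatically from some polynomially bounded time $t_0$ onwards.

Guess the first $t_0$ steps of $\rho$. Condition (3) becomes at most one requirement $R_i(\rho)>\theta_i$ per agent, where $\theta_i$ is a rational of polynomial size. Run the gaps (2) for these thresholds along the guessed prefix, and then along a continuation guessed step by step.

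Discard a gap when it falls below $-B$. Reject if a gap exceeds $B$, and accept when all have been discarded. As $\gamma$ is an integer, denominators never grow. The procedure therefore uses polynomial space, and NPSPACE equals PSPACE.

**(2)** Let $\gamma=p/q$. Take $H_x$ from Theorem 9 and number its agents $1,\dots,k$. Hand all its choices to a new Agent $0$, whose rewards in $H_x$ are zero. Put $\epsilon=q^k$.

Start the play with $k$ coin states. The one at time $t\in\{0,\dots,k-1\}$ is for Agent $t+1$ against Agent $0$. Its prize is the integer $p^tq^{k-t}$, whose discounted value is exactly $\epsilon$. At most two agents have a choice in each state, so the new game has polynomial size.

Suppose some play of $H_x$ is positive for Agents $1,\dots,k$. Let them all continue, and let Agent $0$ follow this play. A deviation by Agent $i\ge1$ that changes its cumulative reward yields $0$ or $\epsilon$, so it gains less than $\epsilon$. Agent $0$ receives $0$ whatever it does. This is an $\epsilon$-equilibrium.

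Conversely, take an $\epsilon$-equilibrium. Its primary trace cannot enter the sink from a coin state, since the participant who missed the prize would gain exactly $\epsilon$ by changing its coin. So it enters $H_x$. Each Agent $i\ge1$ could obtain $\epsilon$ by matching the coin of Agent $0$. Hence $\epsilon<R_i+\epsilon$, that is, $R_i>0$. The part of the trace inside $H_x$ is therefore positive for all of Agents $1,\dots,k$.

Hardness follows from Theorem 9, and the last claim from the space hierarchy theorem. ∎

## 7 Conclusion

Among rational discount factors, the restriction to integers in the theory of satisficing equilibria cannot be lifted. Among real factors, pure equilibrium existence is decidable exactly at the Pisot numbers, where finitely many gaps suffice and the automata-based method applies. At every other factor, a discounted sum can store an arbitrary word. With deviations this yields undecidability, and on a single path it already yields EXPSPACE-hardness.

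Three questions remain open. First, we have not determined whether the problems of Theorems 9 and 11 are decidable for non-integer rational $\gamma$. Our lower bounds for them use unboundedly many agents and do not settle the target discounted-sum problem. Second, Theorem 7 uses a strict bound on the designated agent's reward to force the simulation to end, and our proof does not cover non-strict bounds for optimization goals. Third, we do not know the least number of agents for which Theorem 6(2) holds.
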